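# Multinomial Logit Contextual Bandits: Optimism without Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential assortment selection under the multinomial logit (MNL) model with $d$ features. Upper confidence bound (UCB) algorithms solve one static assortment problem per round, but guarantee only $\tilde{\mathcal O}(d\sqrt T)$ regret in general. The optimal rate $\tilde{\mathcal O}(\sqrt{dT})$ rests on a dimension-free confidence bound for independent samples, which UCB does not produce. We show that independence is unnecessary. For every convex function class, we construct an estimator whose intervals have the fixed-design width, up to logarithmic factors. They stay valid under any sampling rule that sees the responses only through these intervals. Item-wise UCB with this estimator has leading regret term $\tilde{\mathcal O}(\sqrt{dT})$ for arbitrary revenues and downward-closed constraints, with one optimization per round and no distributional assumption on the features. The same theorem gives $\sqrt d$ dependence for assortment selection with inventory and for finite linear mixture Markov decision processes.

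## 1 Introduction

A search engine or an online store shows each user a few items and learns only which one was chosen, if any. The MNL contextual bandit is the standard model of this interaction. In each of $T$ rounds, an agent sees the features of $N$ items, offers at most $K$ of them, and collects the revenue of the chosen item.

Oh and Iyengar (2021) asked for an algorithm for this problem that is both optimal and practical. Their `UCB-MNL` adds a bonus to each utility and calls a static optimizer, but loses a factor $\sqrt d$ in regret. They also proved a confidence bound without this factor. It requires independent samples, so it does not apply to `UCB-MNL`. They obtained independence by eliminating assortments in the framework of Auer (2002), or by freezing the policy over long episodes. The first method maintains exponentially many assortments. The second was analyzed only for uniform revenues and i.i.d., nearly symmetric features.

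Later work improved the dependence on the curvature constant $\kappa$, but this trade-off has remained (Table 1). It is more serious when there are inventory constraints, an approximate optimizer, or a planning problem over several steps. Optimism extends readily to these settings, while elimination does not.

| | Revenues | Assortment step | Leading regret |
|---|---|---|---|
| `UCB-MNL` (Oh and Iyengar 2021) | any | one optimization | $\kappa^{-1}d\sqrt T$ |
| `supCB-MNL` (Oh and Iyengar 2021) | any | elimination | $\kappa^{-1}\sqrt{dT}$ |
| `DBL-MNL` (Oh and Iyengar 2021) | uniform | one optimization | $\kappa^{-1}\sqrt{dT}$ |
| Lee and Oh (2024, 2025) | any | one optimization | $d\sqrt T$ |
| Han et al. (2025); Zhang et al. (2026) | any | elimination | $\sqrt{dT}$ |
| **This work** | any | one optimization | $\sqrt{dT}$ |

*Table 1: Regret for linear utilities, up to logarithmic factors and constants of the feature distribution.*

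We leave the decision rule unchanged and modify the estimator. The results are as follows.

- `CHAIN` (Algorithm 1) turns fixed-design confidence bounds into bounds that hold under adaptive sampling (Theorem 1). The inflation factor involves neither the dimension nor a covering number. This is our main result.
- `CHAIN-MNL` (Algorithm 2) is item-wise UCB built on these bounds. To our knowledge, it is the first polynomial-time algorithm with leading regret $\tilde{\mathcal O}(\sqrt{dT})$ for general revenues (Theorem 2). The guarantee extends to all convex utility classes and to approximate optimizers.
- The same bounds give $\sqrt d$ dependence with inventory constraints (Theorem 3) and in episodic reinforcement learning (Theorem 4).

## 2 Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $[n]=\{1,\dots,n\}$. For a list $D=(x_1,\dots,x_n)$, the vector $f(D)$ has entries $f(x_1),\dots,f(x_n)$. A variable $\eta$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The letter $C$ denotes universal constants, and $T\ge2$.

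### 2.2 MNL Contextual Bandits

The context in round $t$ consists of features $x_{ti}\in\mathcal X$ and revenues $r_{ti}\in[0,1]$ for $i\in[N]$, and a family $\mathcal S_t$ of feasible assortments. The family is closed under taking subsets, and its members have at most $K$ items. For a utility vector $u$ and $i\in S$, let

$$p(0\mid S,u)=\frac1{1+\sum_{j\in S}e^{u_j}},\qquad p(i\mid S,u)=e^{u_i}p(0\mid S,u),\qquad R_t(S,u)=\sum_{i\in S}r_{ti}\,p(i\mid S,u).$$

The agent offers $S_t\in\mathcal S_t$ and observes a choice $c_t\sim p(\cdot\mid S_t,u_t)$, where $u_{ti}=f^*(x_{ti})$.

**Assumption 1.** The function $f^*$ belongs to a known convex class $\mathcal F$ of functions $\mathcal X\to[-B,B]$, with $B\ge1$. The class is compact in the supremum norm, and $\mathcal N$ is its covering number at radius $1/T$.

In the *linear case*, $\mathcal X$ is the unit ball of $\mathbb R^d$ and $\mathcal F=\{x\mapsto x^\top\theta:\|\theta\|\le B\}$. Then $\log\mathcal N\le d\log(1+2BT)$.

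**Assumption 2.** The context in round $t$ is a function of $f^*$, of independent randomness, and of past contexts and assortments.

This covers i.i.d. contexts and every fixed sequence. It excludes contexts that react directly to past choices.

The agent has an optimizer that, given $z$, returns $S\in\mathcal S_t$ with $R_t(S,z)\ge\omega\max_{S'\in\mathcal S_t}R_t(S',z)$, where $\omega\in(0,1]$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\omega\max_{S\in\mathcal S_t}R_t(S,u_t)-R_t(S_t,u_t)\Big).$$

A linear program gives $\omega=1$ for cardinality constraints and position-dependent displays (Davis et al. 2013).

### 2.3 Fixed-Design Estimation

A *smoother* for $\mathcal F$ maps a list $D$ and a point $x$ to an intercept $a$, a weight vector $g\in\mathbb R^{|D|}$ and a width $s=s(D,x)$ such that

$$\|g\|\le s,\qquad |f(x)-a-\langle g,f(D)\rangle|\le s\quad\text{for all }f\in\mathcal F.\tag{1}$$

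Suppose $D$ is fixed and the responses $y$ have independent 1-sub-Gaussian noise. Then $a+\langle g,y\rangle$ estimates $f^*(x)$ within $(1+\sqrt{2\log(2/\delta)})\,s$ with probability $1-\delta$. This is the bound we want under adaptive sampling.

Let $d_{\mathcal F}\ge1$ be any number such that all sequences $x_1,\dots,x_T$ satisfy

$$\sum_{n=1}^T\min\{1,s((x_1,\dots,x_{n-1}),x_n)^2\}\le d_{\mathcal F}.$$

**Lemma 1.**

(a) In the linear case, let $X$ be the design matrix of $D$ and $V=B^{-2}I+X^\top X$. Then $a=0$, $g=XV^{-1}x$, $s=\|x\|_{V^{-1}}$ is a smoother, with $d_{\mathcal F}=2d\log(1+TB^2/d)$.

(b) Every bounded convex class has a smoother with

$$s(D,x)=\sup\{f(x)-f'(x):\ f,f'\in\mathcal F,\ \|f(D)-f'(D)\|\le1\}.$$

Both parts are classical, and (b) goes back to Donoho (1994). Proofs are in Appendix E. In case (b), the counting argument of Russo and Van Roy (2013, Proposition 3) gives $d_{\mathcal F}=\mathcal O(d_E\log T)$, where $d_E$ is the eluder dimension at scale $T^{-1/2}$. We use this last fact only for comparisons.

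## 3 Algorithms and Main Results

### 3.1 Algorithm: `CHAIN`

The estimator keeps $J$ *stores*, each holding at most $T$ samples. Everything outside the estimator, including the decision rule and the environment, is called the *analyst*. The analyst makes two kinds of moves, in any order.

- **Sample.** It names a store $j$, a point $x$, a $\sigma$-sub-Gaussian noise law, and possibly side information. The point is appended to the list $D_j$. A fresh draw from the law is appended to the noise vector $\eta_j$ and is hidden from the analyst.
- **Query.** It names a point $x$ and receives an interval for $f^*(x)$. There are at most $Q\ge T$ queries.

Each move is an arbitrary function of $f^*$, an independent random seed, and the intervals received so far. The estimator need not know the noise laws.

Store $j$ works with a response vector $y_j=f^*(D_j)+\eta_j+e_j$. In ordinary regression, $e_j=0$. For the MNL model we allow a perturbation $e_j$, which at each query may be any function of $f^*$, the moves so far, and $\eta_j$.

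> **Algorithm 1: `CHAIN`$(\gamma,\delta)$**
>
> Set $J=\lceil\log_2T\rceil+4$, $\ \Lambda=\log(16QJ^2/\delta)$, $\ \tau=\sigma\sqrt{8\Lambda}$, $\ \alpha=2J(\tau+1+\gamma)$. For each *link* $j\in[J-1]$, set $b_j=0\in\mathbb R^{2T}$.
>
> On a query $x$:
>
> 1. For each store, compute the smoother $(a_j,g_j,s_j)$ at $(D_j,x)$ and $\hat f_j=a_j+\langle g_j,y_j\rangle$. Let $s=s(x)=\max_js_j$.
> 2. Pad each $g_j$ with zeros to length $T$. For each link, let $v_j=(g_j,-g_{j+1})/(2s)$, with $v_j=0$ if $s=0$, and
> $$\Delta_j=\hat f_j-\hat f_{j+1}+2s\langle v_j,b_j\rangle.$$
> 3. For each link, while $|\Delta_j|>2(\tau+1+\gamma)s$ and the link has made fewer than $2T$ corrections in total, make the *correction* $b_j\leftarrow b_j-\tau\,\mathrm{sign}(\Delta_j)\,v_j$ and recompute $\Delta_j$.
> 4. Return $\tilde f(x)\pm\alpha s(x)$, where $\tilde f(x)=\hat f_1+2s\sum_{j<J}\langle v_j,b_j\rangle$.

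Link $j$ forces stores $j$ and $j+1$ to agree on the current query. Its corrections persist, so they also adjust the answers to later queries.

### 3.2 Confidence Bound for `CHAIN`

**Theorem 1 (Fixed-design widths under adaptive sampling).** Fix a smoother for $\mathcal F$, a function $f^*\in\mathcal F$, and any analyst. With probability at least $1-\delta$, the following holds for every $q\le Q$. If $\|e_j\|\le\gamma$ for all stores at queries $1,\dots,q$, then the $q$-th query $x$ satisfies

$$|\tilde f(x)-f^*(x)|\le\alpha\,s(x).$$

In Theorems 2–4, a sample at $x$ goes to the *widest* store, meaning one with the largest $s(D_j,x)$. Summing over the stores then gives

$$\sum_{\text{samples}}\min\{1,s(x)^2\}\le Jd_{\mathcal F}.\tag{2}$$

With Gaussian noise, the bound can be expressed through the full Gram matrix.

**Corollary 1.** Consider linear regression with $N(0,1)$ noise. Suppose at most $T$ design points and $Q\ge T$ queries are chosen adaptively from earlier answers. There is an estimator such that, with probability at least $1-\delta$, every query satisfies

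$$|\tilde f(x)-x^\top\theta^*|\le C\sqrt{\log(Q/\delta)\log^3T}\;\|x\|_{V^{-1}},$$

where $V=B^{-2}I+\sum_nx_nx_n^\top$ includes all samples collected so far.

*Proof.* For each response $y$, draw independent $\zeta_1,\dots,\zeta_J\sim N(0,J)$ with average $\bar\zeta$. Give $y+\zeta_j-\bar\zeta$ to store $j$. The $J$ noises are jointly Gaussian with variance $J$ and covariance zero, so they are independent. Apply Theorem 1 with $\sigma=\sqrt J$ and $\gamma=0$. ∎

**Discussion of Theorem 1.** The usual bounds for adaptive data multiply the fixed-design width by about $\sqrt d$ (Abbasi-Yadkori et al. 2011) or $\sqrt{\log\mathcal N}$ (Russo and Van Roy 2013). Theorem 1 replaces this factor by $\mathcal O(\log T\sqrt{\log(Q/\delta)})$ when $\sigma$ and $\gamma$ are constants. It places no condition on how the intervals are used. An optimistic algorithm that reads its data only through confidence intervals therefore qualifies as it stands.

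Hiding the responses is necessary. If the theorem held for analysts who see them, UCB would have $\tilde{\mathcal O}(\sqrt{dT})$ regret in linear bandits whose menus react to past rewards. Jin (2026) proves an $\Omega(d^{3/4}\sqrt T)$ lower bound for that problem, with $d$ arms and $T\ge d^2$.

### 3.3 Algorithm: `CHAIN-MNL`

We turn a choice into a scalar response by comparing it with a simulated choice. Draw $\tilde c_t$ independently from the MNL model with estimated utilities $o$. If $\{c_t,\tilde c_t\}=\{i,0\}$ for an item $i$, set $Y=2$ when $c_t=i$ and $Y=-2$ when $c_t=0$. These two outcomes have probabilities in the ratio $e^{u_{ti}}:e^{o_i}$. Hence

$$\mathbb E[Y\mid i]=\phi(u_{ti}-o_i),\qquad\phi(v)=2\tanh(v/2).\tag{3}$$

The slope of $\phi$ at zero is one, however small the choice probabilities are. This removes $\kappa$ from the leading term.

It remains to correct for the remainder $\psi(v)=v-\phi(v)$. For a scale $\varepsilon>0$, let $\psi_\varepsilon(v)$ be $\psi$ evaluated at the projection of $v$ onto $[-\varepsilon,\varepsilon]$. Let $\Phi_\varepsilon$ be a primitive of $v-\psi_\varepsilon(v)$. A store at scale $\varepsilon$ with samples $(x_n,o_n,Y_n)$ solves a convex program on its own data and forms its responses as follows:

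$$\bar f\in\arg\min_{f\in\mathcal F}\sum_n\big[\Phi_\varepsilon(f(x_n)-o_n)-Y_nf(x_n)\big],\qquad y_n=o_n+Y_n+\psi_\varepsilon(\bar f(x_n)-o_n).\tag{4}$$

> **Algorithm 2: `CHAIN-MNL`**
>
> Set $\beta=9\sqrt{\log(\mathcal NT^2)}$, $\ \varepsilon_\ell=B2^{-\ell}$, $\ \gamma_\ell=\beta\sinh^2(\varepsilon_\ell/2)$, and $\bar\ell=\min\{\ell\ge0:\gamma_\ell\le1\}$. For each scale $\ell=0,\dots,\bar\ell$, run a copy of `CHAIN`$(\gamma_\ell,1/T)$ with $\sigma=2$, $Q=NT$, and responses (4) at scale $\varepsilon_\ell$.
>
> In round $t$:
>
> 1. For each item $i$, query every copy at $x_{ti}$ and intersect the intervals with $[-B,B]$. Write the result as $o_i\pm w_i$, with $o_i=w_i=0$ if it is empty. Set $z_i=o_i+w_i$.
> 2. Call the optimizer on $z$. While the current set $S$ has an item with $r_{ti}\le R_t(S,z)$, delete that item. Offer the remaining set $S_t$ and observe $c_t$.
> 3. Draw $\tilde c_t\sim p(\cdot\mid S_t,o)$. If $\{c_t,\tilde c_t\}=\{i,0\}$ for an item $i$, take the largest $\ell\le\bar\ell$ with $w_i\le\varepsilon_\ell$. Add $(x_{ti},o_i,Y)$ to the widest store of copy $\ell$.

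### 3.4 Regret Bound for `CHAIN-MNL`

**Theorem 2 (Regret of `CHAIN-MNL`).** Under Assumptions 1 and 2, $\mathcal R_T\le U_T$, where

$$U_T=C\sqrt{d_{\mathcal F}\,T\log(NT)\log^3T}+CKe^{4B}d_{\mathcal F}\log(\mathcal NT)\log(NT)\log^3T.$$

In the linear case, $\mathcal R_T=\tilde{\mathcal O}\big(\sqrt{dT}+Ke^{4B}d^2\big)$.

**Discussion of Theorem 2.** For linear utilities, the leading term matches the $\Omega(\sqrt{dT})$ lower bound implied by Chen and Wang (2018), up to logarithms. It is free of $K$ and $\kappa$. For general convex classes, the covering number appears only in the second term.

In the linear case, $b_j$ enters only through its products with the two design matrices. These are two vectors in $\mathbb R^d$, and a correction updates them in $\mathcal O(d^2)$ time. A round therefore costs one optimizer call, at most one convex fit, and amortized $\tilde{\mathcal O}(Nd^2)$ further operations. There is no forced exploration. These are computational guarantees only: the constants are not tuned, and we report no experiments.

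### 3.5 Extensions to Inventory and Planning

**Inventory constraints.** Suppose a sale of item $i$ consumes $A_{ti}\in[0,1]^m$, and each of the $m$ resources has budget $\rho T\ge1$, with $\rho\le1$. Selling stops once some resource has less than one unit left. Let the contexts, now including $A_{ti}$, be i.i.d. across rounds. Let $\mathrm{OPT}/T$ be the largest expected revenue of a randomized map from contexts to assortments that consumes at most $\rho$ of each resource in expectation.

**Theorem 3 (Inventory).** Under Assumption 1 and with $\omega=1$, there is an algorithm that makes one optimizer call per round and has expected revenue at least

$$\mathrm{OPT}-2U_T-C\rho^{-1}\sqrt{T\log(m+1)}.$$

**Episodic reinforcement learning.** Consider $T$ episodes of length $H$, with $n_S$ states and $n_A$ actions. Rewards are known and lie in $[0,1]$, and initial states are fixed in advance. The transition kernel $P^*$ lies in a known convex set $\mathcal P$. Here $\mathcal F$ consists of the maps

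$$(\mathsf s,\mathsf a,v)\mapsto\sum_{\mathsf s'}P(\mathsf s'\mid\mathsf s,\mathsf a)\,v(\mathsf s'),\qquad P\in\mathcal P,\quad v\in[0,1]^{n_S}.$$

**Theorem 4 (Planning).** Optimistic value iteration with `CHAIN` has expected regret at most

$$CH^2\sqrt{d_{\mathcal F}\,T\log(n_Sn_AHT)\log^3T}.$$

**Discussion of Theorems 3 and 4.** The standard optimistic bound for linear bandits with knapsacks is of order $d\sqrt T$ (Agrawal and Devanur 2016). Theorem 3 has leading order $\sqrt{dT}$ and allows MNL substitution.

For linear mixture models with bounded features, Lemma 1(a) makes Theorem 4 read $\tilde{\mathcal O}(H^2\sqrt{dT})$. The bounds of Ayoub et al. (2020) and Zhou et al. (2021) are linear in $d$, and the matching lower bound of Zhou et al. uses exponentially many actions. Theorem 4 shows that $\sqrt d$ suffices when there are polynomially many states and actions. We do not claim that its dependence on $H$ is optimal.

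### 3.6 Proof Outline of Theorem 1

The analyst learns about the noise in store 1 directly and may overfit to it. It learns about later stores only through corrections, and each correction can be described in $\mathcal O(\Lambda)$ bits.

Each correction also shortens a noise vector, as a perceptron update would. If link $j$ makes $m$ corrections, then $b_j$ is aligned with its noise to a degree that has probability $e^{-4\Lambda m}$ for any fixed vector. The analyst needs many bits to produce such an alignment.

Comparing these two counts shows that the number of corrections decays geometrically along the chain. The last link therefore makes none, and the last store behaves as if its design had been fixed. Every answer is close to the estimate of that store by construction.

## A Related Work

The framework of Auer (2002) gives $\sqrt{dT}$ regret for linear (Chu et al. 2011), generalized linear (Li et al. 2017; Bae and Lee 2026), and MNL bandits (Oh and Iyengar 2021; Han et al. 2025; Zhang et al. 2026). These methods obtain independence by controlling which action is played. We also divide the samples into groups, and we sort them by width as Auer does, but our confidence bound holds for every decision rule. Zhang and Luo (2024) treat general utility classes, with regret polynomial in $N$. Lattimore (2023) shows, in continuous time, that self-normalized bounds cannot be improved in general when the design sees the responses.

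Checking answers against a holdout and counting the bits revealed are ideas from adaptive data analysis (Dwork et al. 2015; Blum and Hardt 2015). Updating a public hypothesis only after a mistake appears in Hardt and Rothblum (2010). The closest construction in bandits is that of Jin (2026). There, an oracle that knows the parameter makes signed repairs to a ridge estimate, and the learner enumerates all repair sequences. Our corrections are computed from data. The new step is to chain them so that their number contracts to zero.

The simulated choice in (3) is a form of noise-contrastive estimation (Gutmann and Hyvärinen 2010). Equation (4) is a one-step correction from a pilot estimate, a device also used by Bae and Lee (2026). The splitting in Corollary 1 is data fission (Leiner et al. 2025). The decision rules in Theorems 3 and 4 follow Agrawal and Devanur (2016) and Ayoub et al. (2020).

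## B Proof of Theorem 1

Give each store a *tape* of independent uniform variables. Generate its $n$-th noise by applying the quantile function of the named law to the $n$-th entry. The whole interaction is then a function of the seed and the $J$ tapes. Pad noise vectors with zeros to length $T$, and write $\xi_j=(\eta_j,\eta_{j+1})$.

### B.1 Scripted Runs

Fix $j\in\{2,\dots,J\}$. A *$j$-script* is a finite list of triples (query number, link, sign) whose links are all at least $j-1$. There are at most $(2QJ)^M$ scripts of length $M$.

The *run of a $j$-script* is the interaction in which links $j-1,\dots,J-1$ skip their tests and make exactly the listed corrections. Everything else proceeds as usual. Entries for queries that are never reached are ignored.

In this run, the answers use only $\hat f_1$, the designs, and the vectors $b_1,\dots,b_{J-1}$. The unscripted links use only $\hat f_1,\dots,\hat f_{j-1}$. So all moves, weight vectors and correction vectors are determined by the seed and tapes $1,\dots,j-1$. Given these, the noises in stores $j,\dots,J$ are independent and $\sigma$-sub-Gaussian.

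### B.2 The Good Event

We define three events.

**Event $\mathcal E_1$.** Every noise in the true run has absolute value at most $\tau$. This fails with probability at most $2JTe^{-4\Lambda}\le\delta/8$.

**Event $\mathcal E_2$.** Consider any $j\in\{2,\dots,J-1\}$ and any $j$-script of length $M\ge1$ with $m>M/4$ entries for link $j$. At the end of its run,

$$-2\langle\xi_j,b_j\rangle-\|b_j\|^2\le m\tau^2.\tag{5}$$

For one script, condition as in B.1. Then $b_j$ is fixed, and

$$\mathbb E\exp\Big(\frac{-2\langle\xi_j,b_j\rangle-\|b_j\|^2}{2\sigma^2}\Big)\le1.$$

By Markov's inequality, (5) fails with probability at most $e^{-4\Lambda m}\le e^{-\Lambda M}$. Hence $\mathcal E_2$ fails with probability at most

$$J\sum_{M\ge1}(2QJe^{-\Lambda})^M=J\sum_{M\ge1}\Big(\frac{\delta}{8J}\Big)^M\le\frac\delta4.$$

**Event $\mathcal E_3$.** In the run of the empty $J$-script, $|\langle g_J,\eta_J\rangle|\le\tau\|g_J\|$ at every query. By B.1, this fails with probability at most $2Qe^{-4\Lambda}\le\delta/8$.

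From now on, assume all three events. Fix $q$ such that $\|e_j\|\le\gamma$ for all stores at queries $1,\dots,q$. Let $m_j$ be the number of corrections made by link $j$ through query $q$ in the true run. Let $M_j=\sum_{i=j}^{J-1}m_i$, with $M_J=0$.

### B.3 Each Correction Makes Progress

By (1), at each of these queries,

$$|\hat f_j-f^*(x)-\langle g_j,\eta_j\rangle|\le(1+\gamma)s.\tag{6}$$

It follows that $|\Delta_j-2s\langle v_j,\xi_j+b_j\rangle|\le2(1+\gamma)s$. Here we may take $\xi_j$ to be the noise vector at query $q$, because each $v_j$ vanishes on coordinates that were empty when it was formed.

A correction therefore occurs only if $\mathrm{sign}(\Delta_j)\langle v_j,\xi_j+b_j\rangle>\tau$. Since $\|v_j\|\le1$, it lowers $\|\xi_j+b_j\|^2$ by more than $2\tau^2-\tau^2$. If $m_j\ge1$, then after query $q$,

$$m_j\tau^2<\|\xi_j\|^2-\|\xi_j+b_j\|^2=-2\langle\xi_j,b_j\rangle-\|b_j\|^2.\tag{7}$$

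On $\mathcal E_1$ we have $\|\xi_j\|^2\le2T\tau^2$, so $m_j<2T$. No link reaches its cap, and every loop ends with

$$|\Delta_j|\le2(\tau+1+\gamma)s.\tag{8}$$

### B.4 The Number of Corrections Contracts

Fix $j\in\{2,\dots,J-1\}$. List the true corrections of links $j-1,\dots,J-1$ through query $q$. This is a $j$-script of length $M_{j-1}$.

By induction on the moves, its run agrees with the true run through query $q$. It makes no later corrections to $b_j$, and later noises fall outside the support of $b_j$. If $m_j>M_{j-1}/4$, then (7) would contradict (5). Therefore

$$m_j\le M_{j-1}/4\qquad(2\le j\le J-1).$$

We claim that $M_j\le M_{j-1}/2$ for $2\le j\le J$. This is trivial for $j=J$. If it holds for $j+1$, then

$$M_j=m_j+M_{j+1}\le M_{j-1}/4+M_j/2,$$

which gives it for $j$.

In particular, $M_1=m_1+M_2\le m_1+M_1/2$, so $M_1<4T$. Hence $M_{J-1}\le2^{-(J-2)}M_1<1$, and the last link has made no correction.

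### B.5 Bounding the Prediction Error

Since $m_{J-1}=0$, the true run agrees with the run of the empty $J$-script through query $q$. By $\mathcal E_3$ and (6),

$$|\hat f_J-f^*(x)|\le(\tau+1+\gamma)s.$$

The definition of $\Delta_j$ telescopes to $\tilde f(x)=\hat f_J+\sum_{j<J}\Delta_j$. With (8), this gives

$$|\tilde f(x)-f^*(x)|\le(2J-1)(\tau+1+\gamma)s\le\alpha s.\qquad∎$$

## C Proof of Theorem 2

In a given round, drop the index $t$ and write $p_i=p(i\mid S_t,u_t)$ and $\tilde p_i=p(i\mid S_t,o)$. Step 3 samples item $i\in S_t$ with probability

$$\nu_i=p_i\tilde p_0+p_0\tilde p_i.$$

By (3), given the sampled item, $\eta=Y-\phi(u_i-o_i)$ is centered and takes values in an interval of length 4. It is therefore 2-sub-Gaussian. The response (4) equals $f^*(x_n)+\eta_n+e_n$, where

$$e_n=\psi_\varepsilon(\bar f(x_n)-o_n)-\psi(f^*(x_n)-o_n).$$

By Assumption 2, $c_t$ affects later rounds only through the sampled item and its label. We may thus generate the item first, from a seed, and then generate the label.

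For copy $\ell$, let the analyst consist of the environment, the optimizer, these item draws, and all other copies with their noise. The offsets $o_n$ are side information. Theorem 1 then applies to each copy.

### C.1 Validity of the Intervals

**Lemma 2.** With probability at least $1-1/T$, the following holds at all times. If every sample in a store at scale $\ell$ satisfies $|f^*(x_n)-o_n|\le\varepsilon_\ell$, then that store has $\|e\|\le\gamma_\ell$.

*Proof.* Write $\varepsilon=\varepsilon_\ell$, $\mu=\cosh^{-2}(\varepsilon/2)$ and $L=\log(\mathcal NT^2)\ge1$. Since $\psi'(v)=\tanh^2(v/2)$, the function $\psi_\varepsilon$ is $\tanh^2(\varepsilon/2)$-Lipschitz, and $\Phi_\varepsilon$ is $\mu$-strongly convex.

Take $f'$ in a minimal $1/T$-cover of $\mathcal F$, and let $k'=(f'-f^*)(D)$. The process $\exp(\lambda\langle\eta,k'\rangle-2\lambda^2\|k'\|^2)$ is a supermartingale. By Ville's inequality with $\lambda=\mu/16$, except with probability $e^{-L}$ we have at all times

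$$\langle\eta,k'\rangle\le\frac\mu8\|k'\|^2+\frac{16L}\mu.$$

At most $T$ stores ever receive a sample. Index them by order of first use, which is determined before their first noise is drawn. A union bound over these stores and the cover has total failure probability at most $1/T$.

Now let $k=(\bar f-f^*)(D)$. Under the hypothesis, $Y_n=\Phi_\varepsilon'(f^*(x_n)-o_n)+\eta_n$. Optimality of $\bar f$ and strong convexity give $\frac\mu2\|k\|^2\le\langle\eta,k\rangle$.

Choose $f'$ within $1/T$ of $\bar f$. Then $\|k'\|^2\le2\|k\|^2+2$ and $|\langle\eta,k-k'\rangle|\le4$. Hence

$$\frac\mu4\|k\|^2\le\frac\mu4+\frac{16L}\mu+4,$$

so $\|k\|\le9\sqrt L/\mu=\beta/\mu$. Finally, $\psi=\psi_\varepsilon$ at each point $f^*(x_n)-o_n$, so $\|e\|\le\tanh^2(\varepsilon/2)\|k\|\le\gamma_\ell$. ∎

Intersect this event with the events of Theorem 1 for all copies. The intersection fails with probability at most $(\bar\ell+2)/T$.

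On the intersection, suppose all intervals before round $t$ contain the true utilities. Every sample stored at scale $\ell$ then has $|u_i-o_i|\le w_i\le\varepsilon_\ell$. Lemma 2 bounds the perturbations at all queries through round $t$, and Theorem 1 shows that the intervals in round $t$ are valid. By induction, all intervals are valid.

### C.2 Regret in One Round

Call an offered item *fine* if $w_i\le\varepsilon_{\bar\ell}$, and *coarse* otherwise. Since $\beta\ge9$, we have $\varepsilon_{\bar\ell}\le1$.

**Lemma 3.** If all intervals in round $t$ are valid, the regret of that round is at most

$$14\Big(\sum_{i\text{ fine}}\nu_iw_i^2\Big)^{1/2}+4Ke^{2B}\sum_{i\text{ coarse}}\nu_iw_i.$$

*Proof.* For any utility vector $v$ and number $\lambda$,

$$R(S,v)\ge\lambda\iff\sum_{i\in S}e^{v_i}(r_i-\lambda)\ge\lambda,\tag{9}$$

and equality on one side gives equality on the other. So deleting an item with $r_i\le R(S,v)$ never lowers the revenue.

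We first check optimism, as in Agrawal et al. (2019). Let $R^*$ be the optimal revenue under $u$. By deletion, some optimal set $S^*$ has $r_i\ge R^*$ for all its items. Since $z\ge u$, (9) gives $R(S^*,z)\ge R^*$. Hence $\tilde R:=R(S_t,z)\ge\omega R^*$.

For $i\in S_t$, let $h_i=e^{z_i}(r_i-\tilde R)$. By Step 2 and (9), $0\le h_i\le e^{z_i}$ and $\sum_ih_i=\tilde R\le1$. The regret is at most

$$\tilde R-R(S_t,u)=p_0\sum_{i\in S_t}h_i(1-e^{u_i-z_i})\le p_0\sum_{i\in S_t}h_i\min\{1,2w_i\}.\tag{10}$$

*Case 1: $\tilde p_0\ge p_0/6$.* Every offered item satisfies

$$p_0h_i\le p_0\tilde p_i\,e^{w_i}/\tilde p_0\le e^B(1+Ke^B)\nu_i\le2Ke^{2B}\nu_i.$$

This bounds the coarse part of (10) as claimed. A fine item has $h_i\le e^2e^{u_i}$, so $p_0^2h_i\le e^2p_0p_i\le6e^2\nu_i$. By Cauchy–Schwarz, the fine part is at most

$$2\Big(\sum_{i\text{ fine}}p_0^2h_iw_i^2\Big)^{1/2}\le14\Big(\sum_{i\text{ fine}}\nu_iw_i^2\Big)^{1/2}.$$

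*Case 2: $\tilde p_0<p_0/6$.* The outside option and the items with $w_i\le1$ have total $\tilde p$-mass at most $e\tilde p_0/p_0<1/2$. The remaining items are coarse and have $w_i>1$. Thus $\sum_{i\text{ coarse}}\nu_iw_i\ge p_0/2$. Since (10) is at most $p_0$, the claim follows. ∎

### C.3 Summing over Rounds

Let $\alpha_\ell$ be the multiplier $\alpha$ of copy $\ell$. Then $\alpha_\ell\ge2(1+\gamma_\ell)\ge\varepsilon_\ell$. A sample stored at scale $\ell$ therefore has

$$w\le\min\{\varepsilon_\ell,\alpha_\ell s(x)\}\le\alpha_\ell\min\{1,s(x)\}.$$

By (2), on every trajectory,

$$\sum_{\text{samples at scale }\ell}w^2\le\alpha_\ell^2Jd_{\mathcal F}.\tag{11}$$

Fine items are stored at scale $\bar\ell$, and item $i$ is sampled with probability $\nu_i$. By Cauchy–Schwarz and (11), the first terms of Lemma 3 have expected sum at most

$$14\,\alpha_{\bar\ell}\sqrt{TJd_{\mathcal F}}\le28(\tau+2)J^{3/2}\sqrt{d_{\mathcal F}T}.$$

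For $\ell<\bar\ell$, each stored sample has $w>\varepsilon_\ell/2$, and $\alpha_\ell\le2J(\tau+2)\gamma_\ell$. Hence

$$\mathbb E\sum_t\sum_{i\text{ coarse}}\nu_iw_i\le\sum_{\ell<\bar\ell}\frac{2\alpha_\ell^2Jd_{\mathcal F}}{\varepsilon_\ell}\le8J^3(\tau+2)^2\beta^2d_{\mathcal F}\sum_{\ell\ge0}\frac{\sinh^4(\varepsilon_\ell/2)}{\varepsilon_\ell}.$$

Successive terms of the last series fall by a factor of at least 8, so the series is at most $e^{2B}$.

Rounds with an invalid interval contribute at most $\bar\ell+2=\mathcal O(\log(B\beta))$ in expectation. Substituting $J=\mathcal O(\log T)$ and $\tau=\mathcal O(\sqrt{\log(NT)})$ completes the proof. ∎

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Maintain resource prices $\lambda_t\ge0$ with $\|\lambda_t\|_1\le1/\rho$. Run Steps 1 and 2 of Algorithm 2 with the adjusted revenues $\max\{0,r_{ti}-\lambda_t^\top A_{ti}\}$. After the deletions in Step 2, every offered item has positive adjusted revenue.

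Set $r_{t0}=0$, $A_{t0}=0$ and $Z_t=A_{tc_t}-\rho\mathbf 1$. Toss a fair coin. On heads, perform Step 3 and set $G_t=0$. On tails, skip Step 3 and set $G_t=2Z_t$. Update $\lambda_t$ by exponential weights on the $m+1$ vertices of its domain, with gains $\lambda^\top G_t$.

For the analysis, let this procedure run for all $T$ rounds, and let $T_0$ be the last round of actual selling. Choices on tails are never stored, so they can be generated from the analyst's seed. The proof of Theorem 2 then applies with all sampling probabilities halved. The expected regret in adjusted revenue is at most $2U_T$. Its terms are nonnegative, so the same bound holds for the sum up to $T_0$.

The context is independent of the past. Thus the best adjusted revenue in round $t$ has conditional expectation at least $\mathrm{OPT}/T-\rho\|\lambda_t\|_1$. The event $\{t\le T_0\}$ is determined before round $t$, so

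$$\mathbb E\sum_{t\le T_0}r_{tc_t}\ge\frac{\mathbb E[T_0]}{T}\,\mathrm{OPT}+\mathbb E\sum_{t\le T_0}\lambda_t^\top Z_t-2U_T.\tag{12}$$

The middle term equals $\mathbb E\sum_{t\le T_0}\lambda_t^\top G_t$. Exponential weights tuned to horizon $T$ has regret at most $C\rho^{-1}\sqrt{T\log(m+1)}$ at every time up to $T$. The stopped martingale $\sum_{t\le T_0}(G_t-Z_t)$ has increments in $[-1,1]^m$, so its expected supremum norm is at most $\sqrt{2T\log(2m)}$. The middle term is therefore at least

$$\mathbb E\max_\lambda\lambda^\top\sum_{t\le T_0}Z_t-C\rho^{-1}\sqrt{T\log(m+1)}.$$

The maximum is at least $T-T_0-1/\rho$. Indeed, if $T_0=T$, take $\lambda=0$. Otherwise, put weight $1/\rho$ on a resource whose consumption exceeds $\rho T-1$. Substituting in (12) and using $\mathrm{OPT}\le T$ proves the theorem. ∎

### D.2 Proof of Theorem 4

Run `CHAIN`$(0,1/T)$ with $\sigma=1$ and $Q=n_Sn_AHT$. Before each episode, set $V_{H+1}=0$. For $h=H,\dots,1$, query $x=(\mathsf s,\mathsf a,V_{h+1}/H)$ for every pair $(\mathsf s,\mathsf a)$, and set

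$$\mathcal Q_h(\mathsf s,\mathsf a)=\min\Big\{H,\ r(\mathsf s,\mathsf a)+H\max\{0,\tilde f(x)+\alpha s(x)\}\Big\},\qquad V_h(\mathsf s)=\max_{\mathsf a}\mathcal Q_h(\mathsf s,\mathsf a).$$

Follow the greedy policy $\pi$, and write $x_h=(\mathsf s_h,\mathsf a_h,V_{h+1}/H)$ along the trajectory. Draw one step $h'$ uniformly from $[H]$, independently of the trajectory. Put $x_{h'}$ in the widest store with response $V_{h'+1}(\mathsf s_{h'+1})/H$, and store nothing else.

The trajectory up to $(\mathsf s_{h'},\mathsf a_{h'})$ can be generated from the analyst's seed. The rest affects later episodes only through the stored response. So Theorem 1 applies.

Suppose the intervals of an episode are valid. Backward induction gives $V_1\ge V_1^*$. Moreover,

$$\mathcal Q_h-r-P^*V_{h+1}\le H\min\{1,2\alpha s(x)\}.$$

Telescoping along the trajectory, the regret of the episode is at most

$$V_1(\mathsf s_1)-V_1^\pi(\mathsf s_1)=\mathbb E_\pi\sum_{h=1}^H(\mathcal Q_h-r-P^*V_{h+1})(\mathsf s_h,\mathsf a_h)\le2\alpha H^2\,\mathbb E\min\{1,s(x_{h'})\}.$$

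By (2) and Cauchy–Schwarz, the expected sum over episodes is at most $2\alpha H^2\sqrt{TJd_{\mathcal F}}$. The failure event adds at most $H$. Substituting $\alpha$ and $J$ proves the theorem. ∎

## E Other Lemmas

**Proof of Lemma 1(a).** We have $\|g\|^2=x^\top V^{-1}X^\top XV^{-1}x\le s^2$. The bias is $B^{-2}|x^\top V^{-1}\theta|\le B^{-2}s\,\|\theta\|_{V^{-1}}\le s$. The value of $d_{\mathcal F}$ follows from Lemma 11 of Abbasi-Yadkori et al. (2011), which gives

$$\sum_{n\le T}\min\{1,\|x_n\|^2_{V_{n-1}^{-1}}\}\le2\log\frac{\det V_T}{\det V_0}\le2d\log(1+TB^2/d).\qquad∎$$

**Proof of Lemma 1(b).** The set $\mathcal F-\mathcal F$ is convex and symmetric. Rescaling any of its members $k$ shows that $k(x)\le s\max\{1,\|k(D)\|\}$. The vectors $(k(x),k(D))$ form a bounded convex set in finite dimension, so the minimax theorem gives

$$\min_{\|g\|\le s}\ \sup_{k\in\mathcal F-\mathcal F}\big[k(x)-\langle g,k(D)\rangle\big]=\sup_{k\in\mathcal F-\mathcal F}\big[k(x)-s\|k(D)\|\big]\le s.$$

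By symmetry, the minimizer $g$ satisfies $|k(x)-\langle g,k(D)\rangle|\le s$ for all $k$. Fix $f_0\in\mathcal F$ and take $a=f_0(x)-\langle g,f_0(D)\rangle$. Then (1) follows with $k=f-f_0$. ∎
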